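# The cost of unknown motion in dynamic BV reconstruction: entropy exponents, minimax rates and an inf-convolution model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately an image sequence of bounded variation can be reconstructed when it moves along an unknown velocity field. In dimension $d\ge2$, we consider uniformly bounded sequences with a bound on the time integral of the spatial total variation. Their material derivative is bounded in $L^p$ along some field in a ball of $L^p(0,1;W^{1,p})$, with no time regularity. Up to logarithmic factors, this class has $L^2$ entropy $\varepsilon^{-2(d-1+\gamma)}$, where $\gamma=1/\min(p,d)$. For Poisson data of the $k$-plane transform at exposure $n$, its minimax mean square error is $n^{-1/(d+k+\gamma)}$, again up to logarithms. A static image corresponds to $\gamma=0$ and a space-time total variation bound to $\gamma=1$. For $d\ge3$ we also find $\gamma$ for smoother fields. On sequences that satisfy the optical flow equation exactly, a convex model attains the rate. Its regularizer is an infimal convolution of total variation functionals over velocity fields. We do not give an efficient algorithm.

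**Key words.** inf-convolution, total variation, optical flow, metric entropy, minimax rate, dynamic PET

**AMS subject classifications.** 41A46, 62G05, 65J20, 35Q49, 68U10

## 1. Introduction

The subject of this paper is the gain that temporal coherence can bring to dynamic reconstruction. Let $u(t,x)$ be an image sequence, with $t\in(0,1)$ and $x$ in dimension $d\ge2$. Following Holler and Kunisch [12], Bergounioux and Papoutsellis [1] regularize $u$ by an infimal convolution of two functionals of the form

$$\alpha_1\int TV_x(u)\,dt+\alpha_2\int TV_t(u)\,dx .$$

They aim to give time and space different roles, with dynamic Positron Emission Tomography (PET) as the main application. For fixed positive constant weights their regularizer is equivalent to the space-time total variation. As far as rates are concerned, it therefore counts time as one more space dimension.

A frame is often a deformation of the previous one, so one expects time to cost less than that. But the deformation is unknown and must be inferred from the same data. We compute what time costs in this situation.

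We consider sequences $0\le u\le1$, supported in a fixed ball, for which there is a field $b$ with

$$\int_0^1 TV_x(u)\,dt\le M,\qquad \|b\|_{L^p(0,1;W^{s,p})}\le M,\qquad \|\partial_tu+b\cdot\nabla u\|_{L^p}\le M. \tag{1.1}$$

The main case is $s=1$. It covers the usual temporal models:

- **Optical flow.** For $p=2$, the last two bounds control the Horn–Schunck energy [13].
- **Mass conservation and tracer uptake.** Bounded solutions of $\partial_tu+\operatorname{div}(bu)=f$ with $f\in L^p$ satisfy the last bound, with a larger $M$.
- **Space-time total variation.** For $p=1$ and $b=0$ we recover, after closure, the uniformly bounded sequences in a sublevel set of the regularizer of [1], up to constants.

The data are a Poisson process with intensity $n\mathcal Ru$, where $\mathcal R$ integrates each frame over $k$-planes. The choice $k=0$ is Poisson denoising, $k=1$ is PET, and $k=d-1$ is the Radon transform used in [1].

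For $1\le s\le\frac12\min(d,3)$, put

$$\gamma=\max\Big\{\frac1p,\ 1-s+\frac sd\Big\},\qquad\text{so that}\qquad \gamma=\frac1{\min(p,d)}\ \text{ when } s=1. \tag{1.2}$$

We prove three results, each up to logarithmic factors.

- The class (1.1) has $\varepsilon$-entropy $\varepsilon^{-2(d-1+\gamma)}$ in $L^2$ (Theorem 3.1).
- Its minimax mean square error is $n^{-1/(d+k+\gamma)}$ (Theorem 4.1). For $s=1$, both lower bounds already hold for exact transport by divergence-free fields.
- For exactly transported sequences, a convex model attains this rate (Theorem 4.2). It combines a quadratic fit to the filtered backprojection with an infimal convolution over all admissible fields.

In this sense time counts as $\gamma$ dimensions. The table gives the exponent $1/(d+k+\gamma)$ for PET.

| Prior information | $\gamma$ | $d=2$ | $d=3$ |
|---|---|---|---|
| space-time $BV$, or $s=p=1$ | $1$ | $1/4$ | $1/5$ |
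| $H^1$ velocity ($s=1$, $p=2$) | $1/2$ | $2/7$ | $2/9$ |
| Lipschitz velocity ($s=1$, $p=\infty$) | $1/d$ | $2/7$ | $3/13$ |
| $C^{1,1/2}$ velocity ($s=3/2$, $p=\infty$, $d=3$) | $0$ | | $1/4$ |
| one static image (white noise, [8]) | $0$ | $1/3$ | $1/4$ |

Thus a total variation bound on the velocity does not improve the worst-case mean square exponent, while an $H^1$ bound does. The improvement stops at $p=d$. In three dimensions with $p=\infty$, the whole sequence can be recovered with the static exponent as soon as $s\ge3/2$, and for no smaller $s\ge1$.

The literature on joint motion estimation and reconstruction is large, and we refer to the survey [11]. Existence and relaxation are studied in [4, 5], and a regularization theory for online methods is developed in [14]. Near-optimal approximation rates are proved in [3] for cartoon images with $C^2$ edges under a rigid translation that is $C^2$ in time. Information rates for a randomly translating camera appear in [6]. Minimax rates for static objects are known for smooth densities in PET [15] and for bounded $BV$ functions in white noise [8]. To our knowledge, no matching upper and lower rates were known for $BV$ sequences under unknown nonrigid Sobolev motion. Entropy bounds for solution sets of conservation laws go back to [7], and infimal convolutions of infinitely many functionals were introduced in [2].

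Our upper bound comes from a code that never describes the field $b$. It keeps a current image and corrects it greedily, either by adding a bump or by deforming it on one dyadic cube. Transport of the error conserves the $L^2$ norm up to a divergence term. The error can therefore grow only slowly unless some correction is profitable, and an energy balance bounds the number of corrections. This way of counting is that of the perceptron theorem [19] and of matching pursuit [16]. The two kinds of correction are familiar from video coding [18], and event-triggered codes from control theory [20]. The new ingredient is the growth estimate (3.4).

Section 2 collects the notation and defines the regularizer. Section 3 contains the entropy bounds. Section 4 turns them into reconstruction rates.

## 2. Preliminaries

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ and $Q=(0,1)\times\mathbb T$. The ball $\Omega=B(0,1/4)$ is viewed both in $\mathbb R^d$ and in $\mathbb T$. We write $\|\cdot\|_q$ and $\langle\cdot,\cdot\rangle$ for norms and products on $\mathbb T$, and $\|\cdot\|_{q,Q}$ and $\langle\cdot,\cdot\rangle_Q$ for those on $Q$. The conjugate exponent of $q$ is $q'$.

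Throughout, $\gamma$ is given by (1.2) and

$$d\ge2,\qquad M>0,\qquad 1\le p\le\infty,\qquad 1\le s\le\tfrac12\min(d,3),\qquad d_*:=d-1+\gamma .$$

If $d=2$, then $s=1$ and $\gamma\ge1/2$. So in all cases

$$0\le\gamma\le1,\qquad d_*\ge1,\qquad d_*+\gamma\ge2. \tag{2.1}$$

Positive constants $c,C$ depend only on $d,p,s,M$ and, later, $k$. For $1<s<2$, $W^{s,p}$ is the Slobodeckij space, and $W^{s,\infty}=C^{1,s-1}$.

Let $\mathcal B$ be the set of measurable fields $b:Q\to\mathbb R^d$ such that $t\mapsto\|b(t)\|_{W^{s,p}(\mathbb T)}$ has norm at most $M$ in $L^p(0,1)$. For $u\in L^\infty(Q)$ and $b\in\mathcal B$, set

$$\Phi(u)=\int_0^1TV_x(u)(t)\,dt,\qquad D_bu=\partial_tu+\operatorname{div}(bu)-u\operatorname{div}b .$$

The distribution $D_bu$ is the material derivative of $u$.

**Definition 2.1.** The class $\mathcal U$ consists of the functions $0\le u\le1$ that vanish outside $(0,1)\times\Omega$, satisfy $\Phi(u)\le M$, and have $\|D_bu\|_{p,Q}\le M$ for some $b\in\mathcal B$. The subclass $\mathcal U_0$ consists of those with $D_bu=0$ for some divergence-free $b\in\mathcal B$.

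The lower bounds will hold on $\mathcal U_0$ under the condition

$$s=1\qquad\text{or}\qquad\gamma=1-s+s/d. \tag{T}$$

Fix a real even Schwartz function $\rho$ whose Fourier transform equals $1$ on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. Put $\rho_r=r^{-d}\rho(\cdot/r)$. For an integer $j\ge0$ we always write $r=2^{-j}$, and we set

$$S_ju=\rho_r*_xu,\qquad \Delta_0=S_0,\qquad \Delta_j=S_j-S_{j-1}.$$

Let $\mathcal T_j$ be the space of real trigonometric polynomials with frequencies in $[-2/r,2/r]^d$. Let $\mathcal D_j$ be the partition of $\mathbb T$ into dyadic cubes of side $r$.

**Lemma 1.** *The following hold for all $w\in\mathcal T_j$.*

*(a) $\|\nabla w\|_q\le Cr^{-1}\|w\|_q$ for $1\le q\le\infty$.*

*(b) $\sum_{I\in\mathcal D_j}\|\nabla w\|_{L^\infty(I)}\le Cr^{-d-1}\|w\|_1$.*

*(c) $\|w\|_\infty\le C_1r^{-d/2}\max_{\phi\in\mathcal G_j}|\langle w,\phi\rangle|$. Here $C_1=C_1(d)\ge1$, and $\mathcal G_j\subset\mathcal T_j$ is a fixed set of at most $Cr^{-d}$ unit vectors of $L^2$.*

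*Proof.* We have $\nabla w=\nabla\rho_{r/2}*w$, which gives (a). It also gives (b), because the sum of $\sup_{x\in I}|\nabla\rho_{r/2}(x-y)|$ over all dyadic cubes $I\subset\mathbb R^d$ of side $r$ is at most $Cr^{-d-1}$.

By (a), $\|w\|_\infty$ is at most twice the maximum of $|w|$ on a grid of mesh $cr$. The value $w(x)$ is the scalar product of $w$ with the Dirichlet kernel centered at $x$, whose squared norm is $\dim\mathcal T_j\le Cr^{-d}$. Normalizing these kernels gives (c). ∎

For $A\ge1$ and $\iota\in\{0,1\}$, let $\mathcal V_j^\iota$ be the set of $v\in W^{1,1}(0,1;\mathcal T_j)$ such that, for some $b\in\mathcal B$ and some $G_1,G_2$,

$$\begin{gathered}\|v\|_{\infty,Q}\le A,\qquad \|v\|_{1,Q}\le Ar,\qquad \partial_tv+b\cdot\nabla v=G_1+G_2,\\ \|G_1\|_{1,Q}\le Ar^{1-\gamma},\qquad \|G_2\|_{p,Q}\le A\iota .\end{gathered} \tag{2.2}$$

**Lemma 2.** *One can fix $A=A(d,p,s,M)$ so that the following hold for every $j$.*

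*(a) If $u\in\mathcal U$, then $\Delta_ju\in\mathcal V_j^1$.*

*(b) If $\|u\|_{\infty,Q}\le1$, $\Phi(u)\le1$ and $\|D_bu\|_{1,Q}\le r^{1-\gamma}$ for some $b\in\mathcal B$, then $\Delta_ju\in\mathcal V_j^0$.*

*Moreover, $\|u-S_ju\|_{1,Q}\le Cr\,\Phi(u)$ for every $u$.*

*Proof.* Let $\delta_yu(t,x)=u(t,x-y)-u(t,x)$. Then $\|\delta_yu\|_{1,Q}\le|y|\,\Phi(u)$. This gives the last assertion and the $L^1$ bound on $v=\Delta_ju$. The $L^\infty$ bound is Young's inequality.

Write $v=\psi_r*u$, where $\psi=\rho$ if $j=0$ and $\psi=\rho-\rho_2$ otherwise. Since $D_bu\in L^1(Q)$, each Fourier coefficient of $u$ belongs to $W^{1,1}(0,1)$. Convolving the definition of $D_bu$ with $\psi_r$ gives

$$\partial_tv+b\cdot\nabla v=\Delta_jD_bu+R,$$

where $R$ is the DiPerna–Lions commutator [9]. Omitting $t$,

$$R(x)=\int_{\mathbb R^d}\Big[\nabla\psi_r(y)\cdot\big(b(x)-b(x-y)\big)+\psi_r(y)\operatorname{div}b(x-y)\Big]u(x-y)\,dy .$$

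The bracket equals $\operatorname{div}_y\big[\psi_r(y)(b(x)-b(x-y))\big]$, so its integral vanishes. We may therefore replace $u(x-y)$ by $\delta_yu(x)$.

For fixed $y$, the bracket has norm at most $C(|y||\nabla\psi_r(y)|+|\psi_r(y)|)$ in $L^p(Q)$. Interpolation between $L^1$ and $L^\infty$ gives $\|\delta_yu\|_{p',Q}\le C|y|^{1/p'}$. Hence

$$\|R\|_{1,Q}\le Cr^{1/p'}\le Cr^{1-\gamma}.$$

For (a), take $G_1=R$ and $G_2=\Delta_jD_bu$. For (b), take $G_1=R+\Delta_jD_bu$ and $G_2=0$. ∎

### 2.1. The inf-convolution over velocity fields

We replace the time derivative in the functionals of [1] by the material derivative, and add the supremum norm.

**Definition 2.2.** For $\kappa\ge1$, $b\in\mathcal B$ and $u\in L^2(Q)$, let

$$F_b(u)=\|u\|_{\infty,Q}+\Phi(u)+\kappa\|D_bu\|_{1,Q},$$

with the value $+\infty$ unless $u\in L^\infty(Q)$ and $D_bu\in L^1(Q)$. The regularizer $\mathcal N_\kappa$ is the lower semicontinuous envelope in $L^2(Q)$ of

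$$u\longmapsto\inf\Big\{\sum_{i=1}^NF_{b_i}(u_i)\ :\ N\ge1,\ b_i\in\mathcal B,\ u=\sum_{i=1}^Nu_i\Big\}.$$

**Proposition 2.1.** *The functional $\mathcal N_\kappa$ is even, sublinear and lower semicontinuous, and $\mathcal N_\kappa\le F_b$ for all $b\in\mathcal B$. If a continuous seminorm $\Psi$ on $L^2(Q)$ satisfies $\Psi\le F_b$ for all $b\in\mathcal B$, then $\Psi\le\mathcal N_\kappa$.*

*Proof.* The infimum is nonnegative, even, sublinear and at most $F_b$, and the envelope inherits these properties. For any decomposition, $\Psi(u)\le\sum\Psi(u_i)\le\sum F_{b_i}(u_i)$. This inequality passes to the envelope because $\Psi$ is continuous. ∎

In particular, the dual unit ball of $\mathcal N_\kappa$ is the intersection of those of the $F_b$, as in [1, Corollary 4.3].

## 3. Entropy results

### 3.1. Coding one frequency band

The next proposition is the main step of the paper.

**Proposition 3.1.** *Let $j\ge0$, $\iota\in\{0,1\}$ and $a,\delta\in(0,1]$. There is a finite set $\mathcal F$ of step functions $w:(0,1)\to\mathcal T_j$ with $\|w\|_{\infty,Q}\le A+1$ and*

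$$\log\#\mathcal F\le C\,r^{-d_*}\Big(\frac{j+1}{a}+\frac{\iota}{a^{2-\gamma}}\Big)\log\frac{2}{ar\delta}, \tag{3.1}$$

*with the following property. For every $v\in\mathcal V_j^\iota$ there is $w\in\mathcal F$ such that $\|v-w\|_{2,Q}^2\le C(ar+\delta)$, and $\|v(t)-w(t)\|_\infty\le a$ outside a set of times of measure at most $\delta$.*

*Proof.* Let $v\in\mathcal V_j^\iota$, taken continuous in time. We first extend $v$ so that it starts from zero. Choose $t_0\in(0,1)$ with $\|v(t_0)\|_1\le Ar$. On $[-t_0,0]$ put $v(t)=v(-t)$ and $b(t)=-b(-t)$. On $[-t_0-1,-t_0]$ put $v(t)=(t+t_0+1)v(t_0)$ and $b=0$. Then (2.2) and the bound on $b$ hold on $\Theta=[-t_0-1,1]$, with the integral bounds at most tripled.

*Step 1: the moves.* Put $\eta=ar^{d/2}/C_1$, so that $\eta\le r$. To each cube $I\in\mathcal D_l$ with $0\le l\le j$ and corner $x_I$, we attach the $d(d+1)$ elementary fields

$$V=\mathbf 1_I\,\mathbf e_i,\qquad V=2^l(x-x_I)_{i'}\,\mathbf 1_I\,\mathbf e_i\qquad(1\le i,i'\le d).$$

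They satisfy $|V|\le\mathbf 1_I$. Let $\Pi$ be the orthogonal projection onto $\mathcal T_j$. A *move* is one of the following maps from $\mathcal T_j$ to itself:

1. $w\mapsto w\pm\eta\phi$, with $\phi\in\mathcal G_j$;
2. $w\mapsto w\pm\eta\,\Pi(V\cdot\nabla w)/\|V\cdot\nabla w\|_2$, with $V$ elementary (the identity if $V\cdot\nabla w=0$);
3. the $L^2$ projection onto the convex set $\{z\in\mathcal T_j:\|z\|_1\le ir\}$, for an integer $1\le i\le\lceil A/r\rceil$.

There are at most $Cr^{-d}$ moves, and they depend neither on $v$ nor on $b$.

Call $w$ *stable at time $t$* if no move lowers $\|v(t)-w\|_2^2$ by $\eta^2$ or more. Write $e=v(t)-w$ and $m=m(t)=\|v(t)\|_1+r$. We claim that stability implies

$$\|e\|_\infty\le a,\qquad |\langle e,V\cdot\nabla w\rangle|\le\eta\|\nabla w\|_{L^2(I)},\qquad \|w\|_1\le\|v(t)\|_1+2r, \tag{3.2}$$

for every elementary field $V$ attached to $I$.

Indeed, if $\|\phi\|_2\le1$ and $|\langle e,\phi\rangle|\ge\eta$, then one of $w\pm\eta\phi$ lowers the squared error by at least $\eta^2$. With Lemma 1(c) and $\Pi e=e$, this gives the first two bounds.

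Suppose the third bound fails. Choose $i$ with $\|v(t)\|_1\le ir\le\|v(t)\|_1+r$, and let $w'$ be the corresponding projection of $w$. The convex set contains $v(t)$, so the squared error drops by at least

$$\|w-w'\|_2^2\ge\|w-w'\|_1^2>r^2\ge\eta^2 .$$

This contradicts stability, and (3.2) is proved.

By interpolation, a stable $w$ also satisfies, for $1\le q\le\infty$,

$$\|w\|_\infty\le A+1,\qquad \|w\|_q\le Cm^{1/q},\qquad \|e\|_q\le Ca^{1-1/q}m^{1/q}. \tag{3.3}$$

*Step 2: slow growth of the error.* We show that there is a function $\Gamma\ge0$ such that, for almost every $t$ and every $w$ stable at time $t$,

$$2\langle v(t)-w,\partial_tv(t)\rangle\le\Gamma(t),\qquad \int_\Theta\Gamma\,dt\le Cr^{1-\gamma}\big((j+1)a+\iota a^\gamma\big). \tag{3.4}$$

Substitute $v=e+w$ in the transport term and integrate by parts:

$$\langle e,\partial_tv\rangle=\langle e,G_1\rangle+\big\langle e,\,G_2+\tfrac12e\operatorname{div}b\big\rangle-\langle e,b\cdot\nabla w\rangle . \tag{3.5}$$

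The first term is at most $a\|G_1(t)\|_1$. For the second, let $q=1/\gamma\le p$. By (3.3), it is at most

$$Ca^\gamma m^{1-\gamma}\big(\|G_2(t)\|_q+a\|\nabla b(t)\|_q\big).$$

Since $\int_\Theta m\le Cr$, Hölder's inequality in time shows that both bounds have integrals compatible with (3.4).

For the last term, put $P=\min(p,d/s)$ and $\beta(t)=\|b(t)\|_{W^{s,p}}$. Let $E_l$ be the $L^2$ projection onto the fields that are affine on each cube of $\mathcal D_l$, and let $E_{-1}=0$. The Bramble–Hilbert estimate [10] gives $\|b-E_lb\|_p\le C2^{-ls}\beta$ for $l\ge0$. We decompose

$$b=(b-E_jb)+\sum_{l=0}^jb^l,\qquad b^l=E_lb-E_{l-1}b .$$

By Lemma 1(a) and (3.3), the fine part satisfies

$$|\langle e,(b-E_jb)\cdot\nabla w\rangle|\le a\|b-E_jb\|_P\|\nabla w\|_{P'}\le Car^{s-1}m^{1/P'}\beta . \tag{3.6}$$

Now fix $l\le j$ and write $\ell=2^{-l}\ge r$. For $I\in\mathcal D_l$, put $\beta_I=\|b^l\|_{L^\infty(I)}$ and $\sigma_I=\|\nabla w\|_{L^2(I)}$. Norms on affine functions are equivalent, so

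$$\|(\beta_I)\|_{\ell^P}\le C\ell^{-d/P}\|b^l\|_P\le C\ell^{s-d/P}\beta .$$

On each $I$, the field $b^l$ is a combination of elementary fields with coefficients bounded by $C\beta_I$. By (3.2),

$$|\langle e,b^l\cdot\nabla w\rangle|\le C\eta\sum_I\beta_I\sigma_I\le C\eta\,\beta\,\ell^{s-d/P}\|(\sigma_I)\|_{\ell^{P'}}. \tag{3.7}$$

We claim that

$$\ell^{s-d/P}\|(\sigma_I)\|_{\ell^{P'}}\le Cr^{s-1-d/2}m^{1/P'}. \tag{3.8}$$

- **If $P\le2$.** Hölder's inequality gives $\sigma_I\le\ell^{d/P-d/2}\|\nabla w\|_{L^{P'}(I)}$. The left side of (3.8) is thus at most $C\ell^{s-d/2}r^{-1}m^{1/P'}$. Since $s\le d/2$, we have $\ell^{s-d/2}\le r^{s-d/2}$, and (3.8) follows.

- **If $P>2$.** Then $P'<2$, so subdividing the cubes can only increase $\sum\sigma_I^{P'}$. By Lemma 1(a) and (b),
$$\sum_{I\in\mathcal D_l}\sigma_I^{P'}\le r^{dP'/2}\,\|\nabla w\|_\infty^{P'-1}\sum_{I'\in\mathcal D_j}\|\nabla w\|_{L^\infty(I')}\le Cr^{dP'/2-P'-d}\,m .$$
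Since $s\le d/P$, we have $\ell^{s-d/P}\le r^{s-d/P}$, and (3.8) follows again.

By (3.7) and (3.8), each level obeys the same bound as (3.6). Therefore

$$|\langle e,b\cdot\nabla w\rangle|\le C(j+1)\,a\,r^{s-1}m(t)^{1/P'}\beta(t).$$

As $P\le p$, the time integral of the right side is at most $C(j+1)\,a\,r^{s-1/P}$. Finally,

$$s-1/P=\min\{s-1/p,\ s-s/d\}\ge1-\gamma .$$

This proves (3.4).

*Step 3: counting the moves.* Start at the left end of $\Theta$ with $w=0=v$, which is stable. Keep $w$ fixed until the first time at which it is not stable. At that time, apply moves that each lower the squared error by at least $\eta^2$, until $w$ is stable again. Then repeat.

There are finitely many moves and $v$ is continuous, so stability is an open condition in $t$. The successive stopping times are therefore well defined and strictly increasing. Between them, $\frac d{dt}\|v(t)-w\|_2^2\le\Gamma(t)$. The squared error starts at zero and stays nonnegative. Hence the number of moves made up to any stopping time is at most

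$$\eta^{-2}\int_\Theta\Gamma\,dt\le N_0:=\Big\lceil Cr^{-d_*}\Big(\frac{j+1}a+\frac\iota{a^{2-\gamma}}\Big)\Big\rceil .$$

The procedure thus reaches $t=1$ after at most $N_0$ moves. It defines a right-continuous step function $w(t)$ that is stable at every time. By (3.3),

$$\int_0^1\|v-w\|_2^2\,dt\le Ca\int_0^1m\,dt\le Car .$$

*Step 4: rounding the times.* Let $N_1=\lceil N_0/\delta\rceil$, and put $\tilde w(t)=w(\lfloor N_1t\rfloor/N_1)$ for $t\in(0,1)$. Then $\|\tilde w\|_{\infty,Q}\le A+1$, and $\tilde w=w$ outside at most $N_0$ intervals of length $1/N_1$. So $\tilde w$ approximates $v$ as required.

The function $\tilde w$ is determined by the ordered list of moves, each labeled with the first point of $\{0,1/N_1,\dots,1\}$ that is not earlier than its time. There are at most $\big(1+Cr^{-d}(N_1+1)\big)^{N_0}$ such lists. Let $\mathcal F$ be the set of all $\tilde w$ obtained as $v$ ranges over $\mathcal V_j^\iota$. Since $N_0\le C(ar)^{-C}$, we get (3.1). ∎

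**Corollary 3.1.** *Let $J\ge1$ and $h=2^{-J}$. There is a set $\mathcal F_J$ of step functions with values in $\mathcal T_J$, bounded by $CJ$, such that*

$$\log\#\mathcal F_J\le CJ^3h^{-d_*},\qquad \sup_{u\in\mathcal U}\ \min_{w\in\mathcal F_J}\|u-w\|_{2,Q}^2\le CJ^2h .$$

*Proof.* For each $j\le J$, apply Proposition 3.1 with $\iota=1$, $a=h/r$ and $\delta=h$. By Lemma 2(a), each $\Delta_ju$ is approximated within $C\sqrt h$ in $L^2(Q)$. By (2.1),

$$r^{-d_*}a^{-1}\le r^{-d_*}a^{\gamma-2}=h^{-d_*}a^{d_*+\gamma-2}\le h^{-d_*}.$$

So the logarithm of the cardinality of each set is at most $CJ^2h^{-d_*}$. Let $\mathcal F_J$ consist of all sums of one element from each set. It remains to note that $\|u-S_Ju\|_{2,Q}^2\le Ch$ by Lemma 2. ∎

### 3.2. Moving dots

The lower bounds use about $h^{1-d}$ dots of radius $h$. Each dot carries one bit in every time slot of length about $h^\gamma$.

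**Lemma 3.** *For every small $h>0$ there are $N\ge ch^{-d_*}$ disjoint cylinders and a family $(u_\omega)_{\omega\in\{0,1\}^N}$ in $\mathcal U$ with the following properties.*

*(a) Each cylinder is the product of a time interval of length $\tau\in[h^\gamma,2h^\gamma]$ and a ball of radius $4h$ contained in $B(0,1/8)$.*

*(b) Outside the cylinders, $u_\omega$ does not depend on $\omega$. On each cylinder it depends only on the corresponding bit, and its two versions are at squared $L^2$ distance at least $c\tau h^d$.*

*(c) $u_\omega\ge c$ on $(0,1)\times B(0,1/5)$.*

*Under (T), the family can be taken in $\mathcal U_0$. If $\gamma=1/p$, it can instead be taken with $b=0$.*

*Proof.* Put $\tau=1/\lfloor h^{-\gamma}\rfloor$ and $\ell=\Lambda h^{1-1/d}$, where $\Lambda\ge1$ is a constant chosen below. For small $h$ we have $8h\le\ell\le1/16$. Choose points $x_1,\dots,x_L\in B(0,1/16)$ at mutual distances at least $2\ell$, with $c\ell^{-d}\le L\le C\ell^{-d}$.

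Fix three smooth functions with values in $[0,1]$:

- $\chi_0\in C_c^\infty(\Omega)$, equal to $1$ on $B(0,1/5)$;
- $\varphi\in C_c^\infty(B(0,1))$, not identically zero;
- $\zeta\in C_c^\infty(0,1)$, equal to $1$ on $[1/3,2/3]$.

The $N=L/\tau$ bits are $\omega_{il}$, with $1\le i\le L$ and $0\le l<1/\tau$. Put $\zeta_i(t)=\sum_l\omega_{il}\,\zeta(t/\tau-l)$. The cylinders are $(l\tau,(l+1)\tau)\times B(x_i,4h)$.

Assume (T), and define

$$u_\omega(t,x)=\varepsilon_0\Big[\chi_0(x)+\sum_i\varphi\Big(\frac{x-x_i}h-3\zeta_i(t)\mathbf e_1\Big)\Big].$$

Properties (a)–(c) are immediate. Also $\Phi(u_\omega)\le C\varepsilon_0(1+Lh^{d-1})\le M$ and $u_\omega\le1$, for a small constant $\varepsilon_0$.

Let $W\in C_c^\infty(B(0,1);\mathbb R^d)$ be divergence free and equal to $\mathbf e_1$ on $B(0,1/2)$. For example, take $W=(\partial_2\psi,-\partial_1\psi,0,\dots,0)$, where $\psi$ is a cutoff of the second coordinate. For any $\varrho\in[8h,\ell]$, the field

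$$b(t,x)=\sum_i3h\,\zeta_i'(t)\,W\Big(\frac{x-x_i}\varrho\Big)$$

is divergence free and satisfies $D_bu_\omega=0$. We bound its norm, with constants independent of $\Lambda$.

- **If $\gamma=1-s+s/d$,** take $\varrho=\ell$. Then $\|\nabla^ib(t)\|_\infty\le Ch\tau^{-1}\ell^{-i}$ for $i=0,1,2$. By interpolation, $\|b(t)\|_{W^{s,p}}\le Ch^{1-\gamma}\ell^{-s}=C\Lambda^{-s}$.
- **Otherwise** $s=1$, $\gamma=1/p$ and $p<d$. Take $\varrho=8h$. Then $\|b(t)\|_{W^{1,p}}\le C\tau^{-1}(Lh^d)^{1/p}\le C\Lambda^{-d/p}$.

For $\Lambda$ large enough, $b\in\mathcal B$ and $u_\omega\in\mathcal U_0$.

Now assume $\gamma=1/p$, which is the case whenever (T) fails. Take $\Lambda=1$, $b=0$ and

$$u_\omega(t,x)=\varepsilon_0\Big[\chi_0(x)+\sum_i\zeta_i(t)\,\varphi\Big(\frac{x-x_i}h\Big)\Big].$$

Then $\|\partial_tu_\omega\|_{p,Q}\le C\varepsilon_0\tau^{-1}(Lh^d)^{1/p}\le M$ for small $\varepsilon_0$. The other properties hold as before. ∎

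Let $H(\varepsilon,\mathcal S)$ be the logarithm of the least number of balls of radius $\varepsilon$ in $L^2(Q)$ that cover $\mathcal S$.

**Theorem 3.1.** *Let $d\ge2$, $1\le p\le\infty$ and $1\le s\le\frac12\min(d,3)$. For all small $\varepsilon>0$,*

$$c\,\varepsilon^{-2(d-1+\gamma)}\le H(\varepsilon,\mathcal U)\le C\,\varepsilon^{-2(d-1+\gamma)}\,|\log\varepsilon|^{2d+3}.$$

*Under (T), and in particular for $s=1$, the same bounds hold for $\mathcal U_0$.*

*Proof.* For the upper bound, use Corollary 3.1 with $h$ comparable to a small multiple of $\varepsilon^2/|\log\varepsilon|^2$.

By the Varshamov–Gilbert lemma [22, Lemma 2.9], there are at least $2^{N/8}$ words in $\{0,1\}^N$ at mutual Hamming distance at least $N/8$. The corresponding functions of Lemma 3 are at mutual squared distance at least $cN\tau h^d\ge ch$. Taking $h=C\varepsilon^2$ gives the lower bound. ∎

## 4. Reconstruction rates for emission tomography

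### 4.1. The data

Fix $0\le k\le d-1$. Let $Y$ be the set of affine $k$-planes $y+\pi$, where $\pi$ is a $k$-dimensional subspace and $y\in\pi^\perp$. It carries the measure $d\nu=dy\,d\pi$, where $d\pi$ is the invariant probability measure. For a function $z$ on $\mathbb R^d$, put

$$\mathcal Rz(\pi,y)=\int_\pi z(y+x)\,dx .$$

For $k=0$ this is the identity.

Let $0\le u\le1$ vanish outside $(0,1)\times\Omega$, and extend each frame by zero to $\mathbb R^d$. We observe a Poisson point process $\mathsf X$ on $(0,1)\times Y$ with intensity $n\,\mathcal R[u(t)]\,dt\,d\nu$. The mean number of counts is $n\int_Qu\le n$.

**Lemma 4.** *There is a statistic $L_n(\phi)$, linear in $\phi$, with the following properties. Let $\phi:(0,1)\to\mathcal T_j$ be bounded and measurable, and put $\xi(\phi)=L_n(\phi)-\langle u,\phi\rangle_Q$. For every $\lambda>0$, with probability at least $1-2\exp(-\lambda)$,*

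$$|\xi(\phi)|\le C\Big(\|\phi\|_{2,Q}\sqrt{\frac{\lambda}{nr^k}}+\|\phi\|_{\infty,Q}\,\frac{\lambda}{nr^k}\Big). \tag{4.1}$$

*Moreover, for every realization,*

$$|\xi(\phi)|\le Cr^{-k}\|\phi\|_{\infty,Q}\,(1+\#\mathsf X/n). \tag{4.2}$$

*Proof.* We use two standard facts [17]. The Fourier transform of $\mathcal Rz(\pi,\cdot)$ is the restriction of $\hat z$ to $\pi^\perp$, and

$$\int\!\!\int_{\pi^\perp}f(\theta)\,d\theta\,d\pi=c_{d,k}\int_{\mathbb R^d}f(\theta)\,|\theta|^{-k}d\theta .$$

Fix $\chi\in C_c^\infty(B(0,1/2))$ equal to $1$ on $\Omega$. For $w\in\mathcal T_j$, put $Bw=c_{d,k}^{-1}|D|^k\mathcal R(\chi w)$, where $|D|^k$ is the Fourier multiplier $|\theta|^k$ on $\pi^\perp$. Plancherel's formula and Lemma 1(a) give

$$\int_Y\mathcal R[u(t)]\,Bw\,d\nu=\langle u(t),w\rangle,\qquad \|Bw\|_{L^2(\nu)}^2=c_{d,k}^{-1}\int|\theta|^k|\widehat{\chi w}|^2d\theta\le Cr^{-k}\|w\|_2^2 .$$

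For fixed $\pi$, the function $G=\mathcal R(\chi w)(\pi,\cdot)$ satisfies $\|G\|_\infty\le C\|w\|_\infty$ and $\|\nabla^{k+1}G\|_\infty\le Cr^{-k-1}\|w\|_\infty$. If $k\ge1$, the dyadic block of $|D|^kG$ at frequency $2^i$ is therefore bounded by

$$C\,2^{ik}\min\{1,(2^ir)^{-k-1}\}\,\|w\|_\infty .$$

Summing over $i\in\mathbb Z$ gives $\sup|Bw|\le Cr^{-k}\|w\|_\infty$. For $k=0$ this bound is trivial.

Define

$$L_n(\phi)=\frac1n\sum_{(t,\pi,y)\in\mathsf X}B[\phi(t)](\pi,y).$$

Its mean is $\langle u,\phi\rangle_Q$, and (4.2) follows from the uniform bound.

For (4.1) we use Bernstein's inequality for a Poisson process with intensity measure $\mu$ [21]. It states that, with probability at least $1-2\exp(-\lambda)$,

$$\Big|\sum_{\mathsf X}f-\int f\,d\mu\Big|\le\Big(2\lambda\int f^2d\mu\Big)^{1/2}+\frac\lambda3\sup|f| .$$

Since $\mathcal Ru\le C$, the bounds on $B$ give (4.1). ∎

From now on $n$ is large, $J$ is the largest integer with $2^{J(d+k+\gamma)}\le n$, and $h=2^{-J}$. Thus

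$$J\le C\log n,\qquad h\le2n^{-1/(d+k+\gamma)},\qquad 1/n\le h^{1+k+d_*}. \tag{4.3}$$

### 4.2. The minimax rate

**Theorem 4.1.** *Let $d\ge2$, $0\le k\le d-1$, $1\le p\le\infty$ and $1\le s\le\frac12\min(d,3)$. For all large $n$,*

$$c\,n^{-1/(d+k+\gamma)}\le\inf_{\hat u}\ \sup_{u\in\mathcal U}\ \mathbb E\|\hat u-u\|_{2,Q}^2\le C(\log n)^4\,n^{-1/(d+k+\gamma)},$$

*where the infimum runs over all estimators based on $\mathsf X$. Under (T), the same bounds hold for $\mathcal U_0$.*

*Proof.* *Upper bound.* Let $\hat w$ minimize $\|w\|_{2,Q}^2-2L_n(w)$ over the set $\mathcal F_J$ of Corollary 3.1. Let $w^*\in\mathcal F_J$ be closest to $u$. Then

$$\|\hat w-u\|_{2,Q}^2\le\|w^*-u\|_{2,Q}^2+2\xi(\hat w-w^*).$$

Apply (4.1) to every $w-w^*$, $w\in\mathcal F_J$, with $\lambda=\log\#\mathcal F_J+J$. By (4.3), $\lambda/(nh^k)\le CJ^3h$. So, with probability at least $1-2h$,

$$\|\hat w-u\|_{2,Q}^2\le CJ^2h+C\sqrt{J^3h}\,\|\hat w-w^*\|_{2,Q}+CJ^4h .$$

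The triangle and Young inequalities give $\|\hat w-u\|_{2,Q}^2\le CJ^4h$. Let $\hat u$ be $\hat w$ truncated to $[0,1]$. Truncation does not increase the error, and it bounds the error by $1$ on the exceptional event. The risk is therefore at most $CJ^4h$.

*Lower bound.* Apply Lemma 3 with a radius $h_1$. Suppose that $\omega$ and $\omega'$ differ in one bit. Then $|\mathcal R(u_\omega-u_{\omega'})|\le Ch_1^k$, and this function is supported in a set of $dt\,d\nu$ measure at most $C\tau h_1^{d-k}$. The planes involved meet $B(0,1/8)$, so $\mathcal Ru_{\omega'}\ge c$ on them. The Kullback–Leibler divergence between the two laws is thus at most

$$n\int\frac{(\mathcal Ru_\omega-\mathcal Ru_{\omega'})^2}{\mathcal Ru_{\omega'}}\,dt\,d\nu\le Cn\,h_1^{d+k+\gamma}.$$

This is at most $1$ for $h_1=c\,n^{-1/(d+k+\gamma)}$.

By Assouad's lemma [22, Theorem 2.12], every estimator of $\omega$ then makes at least $cN$ errors in expectation, for some $\omega$. An estimator $\hat u$ yields an estimator of $\omega$ by choosing the nearer version on each cylinder. Each wrong bit contributes at least $c\tau h_1^d$ to $\|\hat u-u_\omega\|_{2,Q}^2$. The worst risk is therefore at least $cN\tau h_1^d\ge ch_1$. ∎

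**Remark 4.1.** Replace the motion constraint in Definition 2.1 by $|\partial_tu|(Q)\le M$, which is the information provided by the regularizer of [1] with constant weights. By mollification in time, the resulting class lies in the $L^2$ closure of $\mathcal U$ for $s=p=1$. It also contains the family of Lemma 3 with $b=0$. Theorems 3.1 and 4.1 therefore hold for it with $\gamma=1$.

**Remark 4.2.** For $d\ge3$ and $s=3/2$ we have $\gamma=1/p$. This value persists for all $s>3/2$: the upper bounds follow by inclusion, and the lower bounds from the family with $b=0$. So for $d\ge3$ the exponents for $\mathcal U$ are determined for every $s\ge1$ and every $p$. For $d=2$ and $p\le2$, the same argument gives $\gamma=1/p$ for all $s\ge1$.

### 4.3. The inf-convolution model, via duality

Let $\overline z$ be the function obtained by averaging $z$ over consecutive time frames of length $h^2$. The operator $Sz=\overline{S_Jz}$ is self-adjoint and has finite rank. Define $g\in L^2(Q)$ by

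$$\langle g,z\rangle_Q=L_n(Sz)\qquad\text{for all } z\in L^2(Q).$$

This is the filtered backprojection of each time frame, at spatial resolution $h$. We consider the problem

$$\min_{z\in L^2(Q),\ 0\le z\le1}\ \frac12\|z-g\|_{2,Q}^2+\alpha\,\mathcal N_\kappa(z),\qquad \kappa=h^{\gamma-1}. \tag{$\mathcal P$}$$

The functional is proper, lower semicontinuous and strongly convex, so $(\mathcal P)$ has a unique solution. To analyze it, we show that the noise lies in a small multiple of all the dual balls at once.

**Proposition 4.1.** *There is a constant $C_2$ such that, with probability at least $1-Ch$,*

$$|\xi(Sz)|\le C_2J^4h\,\mathcal N_\kappa(z)\qquad\text{for all }z\in L^2(Q).$$

*Proof.* By Proposition 2.1 and homogeneity, it suffices to bound $|\xi(Sz)|$ when $F_b(z)\le1$ for some $b\in\mathcal B$. For $j\le J$ we then have $\|D_bz\|_{1,Q}\le h^{1-\gamma}\le r^{1-\gamma}$, so $\Delta_jz\in\mathcal V_j^0$ by Lemma 2(b). We bound $\xi(\overline v)$ uniformly over $v\in\mathcal V_j^0$ by chaining.

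Let $i_1=(k+1)J$. For $0\le i\le i_1$, apply Proposition 3.1 with $\iota=0$, $a=2^{-i}$ and $\delta=ah^2$, and let $w_i$ be the approximation of $v$. The exceptional times fill at most a fraction $a$ of any frame. Hence

$$\|\overline v-\overline{w_i}\|_{\infty,Q}\le C2^{-i},\qquad \|\overline v-\overline{w_i}\|_{2,Q}^2\le C2^{-i}r .$$

By (2.2), these bounds also hold for $i=-1$ with $w_{-1}=0$.

The increment $\phi=\overline{w_i}-\overline{w_{i-1}}$ therefore satisfies $\|\phi\|_{\infty,Q}\le C2^{-i}$ and $\|\phi\|_{2,Q}^2\le C2^{-i}r$. As $v$ varies, it ranges over a deterministic set whose cardinality has logarithm at most $CJ^22^ir^{-d_*}$.

Apply (4.1) to all these increments, with $\lambda$ equal to this last bound plus $J$. Outside an event of probability $2\exp(-J)$,

$$|\xi(\phi)|\le CJ\sqrt{r^{1-k-d_*}/n}+CJ^2r^{-k-d_*}/n\le CJ^2h .$$

Here we used $r\ge h$, $d_*\ge1$ and (4.3). The union of the exceptional events over $i$ and $j$ has probability at most $CJ^2\exp(-J)\le Ch$.

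By Chebyshev's inequality, $\#\mathsf X\le2n$ with probability at least $1-1/n\ge1-h$. On this event, (4.2) gives

$$|\xi(\overline v-\overline{w_{i_1}})|\le Ch^{-k}2^{-i_1}=Ch .$$

Summing over $i\le i_1$ and $j\le J$ gives $|\xi(Sz)|\le CJ^4h$. ∎

**Theorem 4.2.** *Let $d,k,p,s$ be as in Theorem 4.1, let $n$ be large, and let $\hat u$ solve $(\mathcal P)$ with $\alpha=C_2J^4h$. For every $0\le u\le1$ vanishing outside $(0,1)\times\Omega$,*

$$\mathbb E\|\hat u-u\|_{2,Q}^2\le C(\log n)^4\,n^{-1/(d+k+\gamma)}\,\big(1+\mathcal N_\kappa(u)\big).$$

*If $\Phi(u)\le M$ and $D_bu=0$ for some $b\in\mathcal B$, then $\mathcal N_\kappa(u)\le1+M$. Hence, under (T), the solution of $(\mathcal P)$ is minimax on $\mathcal U_0$ up to a factor $C(\log n)^4$.*

*Proof.* We first bound the bias. For $b\in\mathcal B$, the definition of $D_bz$ gives

$$\|\partial_tS_Jz\|_{1,Q}\le C\|D_bz\|_{1,Q}+Ch^{-1}\|z\|_{\infty,Q}.$$

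With Lemma 2, it follows that

$$\|z-Sz\|_{1,Q}\le\|z-S_Jz\|_{1,Q}+h^2\|\partial_tS_Jz\|_{1,Q}\le Ch\,F_b(z).$$

Proposition 2.1 then gives $\|u-Su\|_{1,Q}\le Ch\,\mathcal N_\kappa(u)$.

We may assume $\mathcal N_\kappa(u)<\infty$. Put $e=\hat u-u$, so that $|e|\le1$. Comparing the values of $(\mathcal P)$ at $\hat u$ and at $u$, we obtain

$$\tfrac12\|e\|_{2,Q}^2\le\xi(Se)+\langle Su-u,e\rangle_Q+\alpha\mathcal N_\kappa(u)-\alpha\mathcal N_\kappa(\hat u).$$

On the event of Proposition 4.1, $\xi(Se)\le\alpha\mathcal N_\kappa(\hat u)+\alpha\mathcal N_\kappa(u)$. Therefore

$$\tfrac12\|e\|_{2,Q}^2\le(2\alpha+Ch)\,\mathcal N_\kappa(u).$$

The complementary event contributes at most $Ch$ to the risk, and (4.3) gives the stated bound. The last assertions follow from $\mathcal N_\kappa\le F_b$ and Theorem 4.1. ∎

**Remark 4.3.** The proof uses minimality only through a comparison with $u$. It therefore also applies to the nonconvex joint model of the type used in [4, 11], with penalty $\alpha F_b(z)$ and unknowns $z$ and $b\in\mathcal B$. Any measurable choice of a pair within $h$ of the infimum satisfies the same risk bound, with $\inf_bF_b(u)$ in place of $\mathcal N_\kappa(u)$.

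**Remark 4.4.** Tracer kinetics with a source in $L^1(0,1;BV)$ can be included. Replace the last term of $F_b(z)$ by

$$\inf_f\big\{\kappa\|D_bz-f\|_{1,Q}+\|f\|_{1,Q}+\Phi(f)\big\}.$$

The proofs use this term only through the bounds $\|D_bz\|_{1,Q}\le C$ and $\|\Delta_jD_bz\|_{1,Q}\le Cr^{1-\gamma}$, for $j\le J$ and $F_b(z)\le1$. Both remain true, because $\|\Delta_jf\|_{1,Q}\le Cr\big(\|f\|_{1,Q}+\Phi(f)\big)$.

## 5. Conclusion

For bounded $BV$ sequences under unknown $W^{1,p}$ motion, time adds $1/\min(p,d)$ to the dimension that governs the mean square error. Under a space-time total variation bound it adds one. For exactly transported sequences, a convex infimal convolution achieves the full gain once it ranges over velocity fields.

Several questions remain open.

- Problem $(\mathcal P)$ involves infinitely many functionals, and the estimator of Theorem 4.1 searches an exponentially large set. We do not know whether the rates can be reached in polynomial time.
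- Theorem 4.2 uses a quadratic data term. We have not proved it for the Kullback–Leibler term of [1], nor shown that $(\mathcal P)$ is optimal on all of $\mathcal U$.
- The logarithmic factors are not optimized, and we have not determined the minimax rate for $d=2$, $s>1$, $p>2$.
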